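\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remarks}[theorem]{Remarks}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Widths for Pruning That Preserves\\ Robustness and Subgroup Accuracy}
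\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pruned network should inherit more than the average accuracy of the original: it should stay robust, and it should stay accurate on every subpopulation. Pruning by interpolative decompositions was proposed with these aims, but its theory covers only average error. We determine the width that these aims require, up to absolute constants. Consider a network with $L$ hidden layers and monotone activations, whose inputs and activations are approximated by subspaces of dimension $k$. We ask that its Lipschitz constant after pruning be at most twice the original product of spectral norms, and that the error on each of $g$ groups be controlled by that group's own low-rank residuals. For interpolative pruning, width
\[
\Theta\big(k\min\{L,k\}+\sqrt{kg}\,\big)
\]
is sufficient and, in the worst case, necessary. If the benchmark is the stronger semidefinite Lipschitz bound, $L$ becomes $L^2$. If it is the exact Lipschitz constant, no width depending on $k$ and $L$ suffices. Below the required width there are ReLU networks for which every pruning that reproduces all activations on the data has a Lipschitz constant exponential in the depth, and we determine the order of the exponent.
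\end{abstract}

\section{Introduction}
\label{sec:intro}

Trained networks often have activations of low numerical rank, so a few neurons can stand in for a whole layer. Chee, Renz, Damle and De Sa~\cite{chee} turn this into a pruning method. They use an interpolative decomposition (ID) to express the discarded neurons through the retained ones, and they absorb the interpolation matrix into the next layer. The result has the same architecture and needs no fine tuning. Their motivation is that a network which agrees with the original example by example should also keep its finer properties, in particular (1) adversarial robustness and (2) accuracy on each sub-class. Their theorem bounds the average error for one hidden layer. It does not address (1), and they leave (2) open.

We determine the cost of both properties. If the activations have rank $k$ on the data, then $k$ neurons per layer reproduce the network there exactly. This perfect agreement does not preserve robustness. For some $1$-Lipschitz ReLU networks of depth $L$, every exact pruning to width $s\ll k^2$ has Lipschitz constant $\exp(\Omega(Lk/s))$. In the other direction, every network with monotone activations can be pruned so that its spectral norm bound deteriorates by only $\exp(O(Lk/s))$, and not at all once $s$ is of order $k^2$. The same pruned network can serve $g$ groups at once if $s$ is at least of order $\sqrt{kg}$. Table~\ref{tab:main} collects the results.

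\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Property to preserve & Worst-case loss at width $s$ & Required width\\
\midrule
Spectral norm bound on $\Lip$ & $\exp\Theta(Lk/s)$ & $\Theta(k\min\{L,k\})$\\
Semidefinite bound on $\Lip$ & $\exp\Theta(L\sqrt{k/s})$ & $\Theta(k\min\{L^2,k\})$\\
Exact value of $\Lip$ & unbounded & unbounded\\
Residual of each of $g$ groups (one layer) & $\Theta(1+\sqrt{kg}/s)$ & $\Theta(k+\sqrt{kg})$\\
\bottomrule
\end{tabular}
\caption{The cost of model preservation for interpolative pruning at rank $k$ and depth $L$. The middle column is a multiplicative factor, for $s\ge Ck$. Its first two entries are for $s\le ck^2$ and $L\ge6$, and both become $1$ when $s\ge Ck^2$.}
\label{tab:main}
\end{table}

The upper bounds use IDs defined by weighted least squares with positive weights. Such an ID nearly preserves the sector inequality of a monotone activation. As a result, weights that distort inner products by $\epsilon$ inflate a layer by only $1+O(\epsilon^2)$. A partial coloring argument then finds sparse weights that also work for all groups. The lower bounds construct input perturbations which, on the retained neurons, cannot be told apart from slightly larger signals. Every interpolation matrix must amplify them, and the amplification repeats through the network.

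The contributions of this paper are:
\begin{itemize}[leftmargin=*]
\item[] \textbf{A simultaneous decomposition.} One ID with $O(k+\sqrt{kg})$ coordinates has constant relative error on each of $g$ distributions and nearly preserves inner products on the subspace (Theorem~\ref{thm:weights}). There are no logarithmic factors.
\item[] \textbf{Guarantees for deep networks.} One pruned network has a Lipschitz bound on all inputs and an error bound on every group, whatever the original widths (Theorem~\ref{thm:main}).
\item[] \textbf{Matching lower bounds.} They hold for all choices of neurons and interpolation matrices, and concern the true Lipschitz constant of the pruned network (Section~\ref{sec:lower}).
\end{itemize}

\section{Related Work}
\label{sec:related}

Most guarantees for structured pruning control a mean squared error. This includes the bound of~\cite{chee}, spectral pruning of deep networks~\cite{suzuki}, and recent randomized schemes based on weight norms~\cite{elcheairi,shamir}. Coresets give additive bounds on a ball of inputs~\cite{mussay}. For analytic activations, Wang, Wang and Ziyin~\cite{wang} obtain widths that are independent of the original width but exponential in the input dimension. We know of no earlier sharp result on the Lipschitz constant of a pruned deep network. Robustness is known to require additional parameters for fitting noisy labels~\cite{bubeck} and for some classification problems~\cite{li}. Our mechanism is different, and it compounds with depth.

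Pruning can affect groups unequally~\cite{hooker,tran}. The closest matrix problem is fair column subset selection~\cite{matakos,song}, where each group has its own reconstruction matrix. A pruned network must use one matrix for all groups, and this is the source of the term $\sqrt{kg}$.

Several of our tools come from elsewhere. Positive quadrature weights are used to preserve stability in model reduction~\cite{farhat,chan}, and our $O(k^2)$ bound follows that idea. The barrier function is from Batson, Spielman and Srivastava~\cite{bss}. Sparsification by partial coloring is due to Reis and Rothvoss~\cite{reis}, and our Hessian estimate follows Lau, Wang and Zhou~\cite{lau}, who build on~\cite{pesenti}. Freezing large constraints is the method of Beck and Fiala~\cite{beck}. Applied directly, known sparsifiers~\cite{bss,silva} lose $1+O(\sqrt{k/s})$ per layer and use width linear in $g$. Our lower bound borrows the vertex and neighborhood test vector of Alon--Boppana arguments~\cite{bss} and the folding construction of~\cite{montufar}. The proofs below are self-contained.

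\section{Weighted interpolative decompositions}
\label{sec:ID}

An ID reconstructs a vector from some of its coordinates. We use IDs of a particular form. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|z\|_X^2=z^\top Xz$ for $X\succeq0$, and $c,C$ are positive absolute constants that may change between appearances.

\begin{definition}[Weighted ID]
\label{def:ID}
Let the columns of $V$ be an orthonormal basis of a subspace $\cS\subset\R^m$, and let $0\le\epsilon\le1/2$. A diagonal matrix $\Omega\succeq0$ is an \emph{$\epsilon$-quadrature} for $\cS$ if $\|V^\top\Omega V-I\|\le\epsilon$. Its \emph{weighted ID} is
\[
\Pi=V(V^\top\Omega V)^{-1}V^\top\Omega .
\]
\end{definition}

The map $\Pi$ fixes $\cS$ and reads only the coordinates in the support of $\Omega$.

\paragraph{Stability of the decomposition}
Suppose a nondecreasing $1$-Lipschitz activation is applied coordinatewise. If its input changes by $w$, its output changes by a vector $y$ satisfying the sector inequalities $y_j(w_j-y_j)\ge0$. The vector $y$ need not be close to $\cS$, but a weighted ID still behaves well on it.

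\begin{lemma}
\label{lem:sector}
Let $\Pi$ come from an $\epsilon$-quadrature for $\cS$. Let $w\in\cS$, let $y_j(w_j-y_j)\ge0$ for all $j$, and put $z=\Pi y$. Then
\[
(1-\epsilon^2)\|z\|^2\le\|w\|^2
\qquad\text{and}\qquad
\ip{z}{w-z}\ge-\epsilon\|w\|^2 .
\]
\end{lemma}

\paragraph{Accuracy on many distributions}
The weights can be sparse and still serve many distributions at once.

\begin{theorem}[Simultaneous ID]
\label{thm:weights}
Let $\cS\subset\R^m$ have dimension at most $K$ and orthogonal projection $Q$. Let $y_1,\dots,y_g$ be random vectors in $\R^m$ with finite second moments. For every $s\ge CK$ there is an $\epsilon$-quadrature for $\cS$ with at most $s$ nonzero weights such that $\epsilon\le C\sqrt{K/s}$ and
\[
\E\|\Pi y_a-Qy_a\|^2\le C\Big(\frac Ks+\frac{Kg}{s^2}\Big)\,\E\|y_a-Qy_a\|^2
\qquad\text{for every } a\in[g].
\]
If $s\ge CK^2$, the same holds with $\epsilon=0$.
\end{theorem}

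\begin{remarks}
The matrix $\Pi$ is deterministic, and the expectations are over $y_a$ only. At constant relative error, the first $K$ distributions cost no more than one does. We give all proofs in the appendix.
\end{remarks}

\section{Pruning deep networks}
\label{sec:deep}

Consider a network of arbitrary widths,
\[
h_0=x,\qquad h_l=\sigma_l(W_lh_{l-1}+b_l)\quad(1\le l\le L),\qquad f(x)=Uh_L,
\]
where $\sigma_l$ applies a nondecreasing $1$-Lipschitz function to each coordinate. For $0\le l\le L$, fix a subspace $\cV_l$ of dimension at most $k$ that is meant to approximate $h_l$. The leading principal subspace on an unlabeled pruning set is one choice, but any choice is allowed.

\begin{definition}[Interpolative pruning]
A \emph{pruning of width $s$} consists of sets $\I_1,\dots,\I_L$ of at most $s$ neurons each and matrices $T_0,\dots,T_L$. It computes
\[
\widehat h_0=T_0x,\qquad
\widehat h_l=T_l\big(\sigma_l(W_l\widehat h_{l-1}+b_l)\big)_{\I_l},\qquad
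\widehat f(x)=U\widehat h_L .
\]
It is \emph{interpolative} if $T_0v=v$ for all $v\in\cV_0$, and $T_lv_{\I_l}=v$ for all $v\in\cV_l$ and $l\ge1$.
\end{definition}

As in~\cite{chee}, $\widehat f$ is an ordinary network of depth $L$ and width at most $s$, with weights $(W_l)_{\I_l,:}T_{l-1}$. We also allow a map $T_0$ on the input, which is absorbed into the first layer. If each $\cV_l$ is the span of $h_l$ over a data set, a pruning is interpolative exactly when $\widehat h_l=h_l$ on that data for every $l$.

Robustness of the original network is expressed by a Lipschitz certificate, scaled to equal $1$.

\begin{definition}[Certificates]
The network is \emph{normalized} if $\|U\|\le1$ and $\|W_l\|\le1$ for all $l$. It is \emph{certified} if there are positive semidefinite matrices $X_0=I,X_1,\dots,X_L$ with $U^\top U\preceq X_L$ and
\begin{equation}
\label{eq:cert}
\|z\|_{X_l}^2+2\ip{z}{W_lp-z}\le\|p\|_{X_{l-1}}^2\qquad\text{for all } p,z \text{ and } 1\le l\le L .
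\end{equation}
\end{definition}

\begin{remarks}
A normalized network is certified with $X_l=I$. A certified network is $1$-Lipschitz, because the inner product in~\eqref{eq:cert} is nonnegative when $p$ and $z$ are the changes in $h_{l-1}$ and $h_l$ between two inputs. Condition~\eqref{eq:cert} is the layerwise form of the semidefinite bound LipSDP with positive diagonal multipliers~\cite{fazlyab,manchester}, with the multipliers absorbed into the scale of the neurons.
\end{remarks}

\subsection{A guarantee for robustness and for every group}

A \emph{group} is a distribution of inputs with finite second moments. Groups may overlap, and a group may be a single example. For groups $\cD_1,\dots,\cD_g$, define the residuals and pruning risks
\[
\rho_{l,a}^2=\E_{x\sim\cD_a}\dist(h_l(x),\cV_l)^2,
\qquad
\cR_a=\E_{x\sim\cD_a}\|\widehat f(x)-f(x)\|^2 .
\]
Inserting orthogonal projections onto the $\cV_l$ into a normalized network gives root mean square error at most $\sum_l\rho_{l,a}$ on group $a$, but it still evaluates every neuron. Pruning can match this bound.

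\begin{theorem}[Deep networks]
\label{thm:main}
There is an absolute constant $C_0$ with the following property. For every certified network, all subspaces $\cV_l$ of dimension at most $k$, all groups $\cD_1,\dots,\cD_g$ and every $s\ge C_0k$, some interpolative pruning of width $s$ satisfies
\[
\Lip(\widehat f\,)\le\Lambda
\qquad\text{and}\qquad
\sqrt{\cR_a}\le C_0\Lambda\Big(1+\frac{\sqrt{kg}}{s}\Big)\sum_{l=0}^L\rho_{l,a}\quad\text{for every }a\in[g],
\]
with $\Lambda=\exp(C_0L\sqrt{k/s})$. If the network is normalized, one can take $\Lambda=\exp(C_0Lk/s)$. In either case, if $s\ge C_0k^2$ one can take $\Lambda=1$.
\end{theorem}

The Lipschitz bound holds on the whole input space, including perturbations whose activations are far from $\cV_l$. With each of $n$ examples as its own group, the term $\sqrt{kg}$ becomes $\sqrt{kn}$ and the error bound holds for every example separately. Together, the two bounds transfer margin-based robustness certificates to the pruned network.

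The construction is short. Let $P_l$ be a projection onto $\cV_l$ that is orthogonal for $\|\cdot\|_{X_l}$, and set $T_0=P_0$. For each $l\ge1$:
\begin{enumerate}
\item Form $\cS_l=\cV_l+W_l\cV_{l-1}$, which has dimension at most $2k$.
\item Apply Theorem~\ref{thm:weights} to $\cS_l$ and to the $g$ random vectors
\begin{equation}
\label{eq:y}
y_l(x)=\sigma_l\big(W_lP_{l-1}h_{l-1}(x)+b_l\big),\qquad x\sim\cD_a,
\end{equation}
obtaining a weighted ID $\Pi_l$ supported on a set $\I_l$.
\item Set $T_l=(P_l\Pi_l)_{:,\I_l}$.
\end{enumerate}
Including $W_l\cV_{l-1}$ in $\cS_l$ makes Lemma~\ref{lem:sector} applicable. Projecting back with $P_l$ keeps the dimension from growing with depth. The layers are treated independently, and no fine tuning is involved.

\subsection{Convolutional and recurrent layers}

For a normalized convolution with $\kappa$ kernel positions, take $\cV_l$ in channel space and let $\cS_l$ contain the image of $\cV_{l-1}$ under each of the $\kappa$ channel matrices. Lemma~\ref{lem:sector} then applies at every pixel, so the argument prunes channels with $(\kappa+1)k$ in place of $2k$. The lemma also allows one ID to be reused. A recurrent layer with $\|W\|\le1-\gamma$ remains a contraction in its reconstructed state after pruning to $O(k\min\{1/\gamma,k\})$ neurons.

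\section{Lower bounds}
\label{sec:lower}

Both exponents in Theorem~\ref{thm:main} are optimal, as is the order of the width at which they vanish.

\begin{theorem}[Robustness]
\label{thm:robust}
Let $L\ge6$ and $k\le s\le k^2/2048$.
\begin{enumerate}[label=(\alph*)]
\item There are a normalized ReLU network of depth $L$ and a finite data set, on which each $h_l$ spans a space $\cV_l$ of dimension at most $k$, such that every interpolative pruning of width $s$ has a Jacobian of norm at least $\exp(cLk/s)$ at some data point.
\item The same holds for a certified ReLU network with the bound $\exp(cL\sqrt{k/s})$.
\end{enumerate}
\end{theorem}

These pruned networks agree with the original on every data point, in every layer. No comparison of predictions or activations on the data can detect the loss of robustness.

One might hope to compare with the true Lipschitz constant of $f$ and dispense with certificates. This fails already for two hidden layers.

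\begin{theorem}[A certificate is needed]
\label{thm:true}
For all $s$ and $M$ there are a ReLU network $f:\R^3\to\R$ with two hidden layers and a finite data set, on which each $h_l$ spans a space $\cV_l$ of dimension at most $9$, such that every interpolative pruning of width $s$ has $\Lip(\widehat f\,)>M\Lip(f)$.
\end{theorem}

The dependence on the number of groups is also optimal.

\begin{theorem}[Groups]
\label{thm:groups}
For $g\ge k\ge3$ and $L\ge1$ there are a normalized ReLU network of depth $L$, subspaces of dimension at most $k$, and $g$ single-example groups such that every interpolative pruning of width $s$ satisfies
\[
\sqrt{\cR_a}\ge\Big(\frac{\sqrt{kg}}{4s}-1\Big)\delta\quad\text{for some }a,
\qquad\text{where }\delta>0\text{ and }\sum_{l=0}^L\rho_{l,a}\le\delta\text{ for all }a .
\]
\end{theorem}

\begin{corollary}[Optimal width]
\label{cor:width}
Let $k\ge3$. Let $s^*$ be the least width for which an interpolative pruning with $\Lip(\widehat f\,)\le2$ and $\sqrt{\cR_a}\le4C_0\sum_l\rho_{l,a}$ for all $a\in[g]$ always exists. Then
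\[
s^*=\begin{cases}
\Theta\big(k\min\{L,k\}+\sqrt{kg}\big)&\text{for normalized networks},\\[2pt]
\Theta\big(k\min\{L^2,k\}+\sqrt{kg}\big)&\text{for certified networks}.
\end{cases}
\]
\end{corollary}

\section{Limitations and future work}
\label{sec:limits}

The lower bounds cover all interpolative prunings. They do not cover networks retrained with new neurons. They are also worst case statements: the vulnerable points in Theorem~\ref{thm:robust} may be rare, and the cost of robustness at typical points remains open.

Theorem~\ref{thm:weights} is an existence result with large constants, and we make no claim about its running time. The Lipschitz bound alone needs only an $\epsilon$-quadrature, which the algorithm of~\cite{bss} finds in polynomial time with $O(k/\epsilon^2)$ weights. The groups must be specified, for instance by unlabeled samples, and we do not study how many samples represent them adequately. Finally, we have not measured how much of the worst case loss occurs in trained networks.

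\newpage
\appendix
\section*{Appendix}

\section{Notation}

We write $e_j$ for a coordinate vector, $\one$ for the all-ones vector, $\one_N$ for the indicator of a set $N$, and $t_+=\max\{t,0\}$. Scalar functions act on vectors coordinatewise, and $\odot$ is the coordinatewise product. The trace of a quadratic form is the trace of its symmetric matrix.

\section{Proofs of the upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Setting first $p=0$ and then $z=W_lp/2$ in~\eqref{eq:cert} gives
\begin{equation}
\label{eq:compare}
X_l\preceq2I,\qquad \|W_lp\|^2\le2\|p\|_{X_{l-1}}^2 .
\end{equation}
The projection $P_l$ exists even when $X_l$ is singular. Indeed, $\cV_l$ and $\{z:X_lz\perp\cV_l\}$ together span the whole space, so we may project along a complement of $\cV_l$ chosen inside the latter. By the Pythagorean identity and~\eqref{eq:compare},
\begin{equation}
\label{eq:proj}
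\|P_lz\|_{X_l}\le\|z\|_{X_l},\qquad
\|z-P_lz\|_{X_l}=\min_{v\in\cV_l}\|z-v\|_{X_l}\le\sqrt2\,\dist(z,\cV_l).
\end{equation}
Use the construction of Section~\ref{sec:deep}, with $\epsilon\le C\sqrt{k/s}$, or with $\epsilon=0$ if $s\ge C_0k^2$. It is interpolative because $P_l\Pi_l$ fixes $\cV_l$. We have $\widehat h_l=\widehat F_l(\widehat h_{l-1})\in\cV_l$, where $\widehat F_l(v)=P_l\Pi_l\sigma_l(W_lv+b_l)$.

\emph{Lipschitz bound.} Take $v,v'\in\cV_{l-1}$ and put
\[
p=v-v',\qquad w=W_lp\in\cS_l,\qquad z=\Pi_l\big(\sigma_l(W_lv+b_l)-\sigma_l(W_lv'+b_l)\big).
\]
Then $\widehat F_l(v)-\widehat F_l(v')=P_lz$, and Lemma~\ref{lem:sector} applies to $w$ and $z$. Its second inequality, with~\eqref{eq:cert} and~\eqref{eq:compare}, gives
\[
\|z\|_{X_l}^2\le\|p\|_{X_{l-1}}^2+2\epsilon\|w\|^2\le(1+4\epsilon)\|p\|_{X_{l-1}}^2 .
\]
For a normalized network we take $X_l=I$, and the first inequality gives $\|z\|^2\le\|p\|^2/(1-\epsilon^2)$. Hence
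\begin{equation}
\label{eq:layer}
\|\widehat F_l(v)-\widehat F_l(v')\|_{X_l}\le\lambda\|v-v'\|_{X_{l-1}}\qquad(v,v'\in\cV_{l-1}),
\end{equation}
with $\lambda=e^{2\epsilon}$ in general and $\lambda=e^{\epsilon^2}$ in the normalized case. Since $\|P_0\|\le1$ and $U^\top U\preceq X_L$, we get $\Lip(\widehat f\,)\le\lambda^L\le\Lambda$.

\emph{Error bound.} Fix a group and drop its index. In this paragraph every norm also includes the root mean square over that group. For $y_l$ in~\eqref{eq:y}, the bounds~\eqref{eq:compare} and~\eqref{eq:proj} give
\[
\|y_l-h_l\|\le\|W_l(P_{l-1}h_{l-1}-h_{l-1})\|\le2\rho_{l-1}.
\]
As $\cV_l\subset\cS_l$, the distance from $y_l$ to $\cS_l$ is at most $\rho_l+2\rho_{l-1}$. Theorem~\ref{thm:weights} and the triangle inequality then give
\[
\|\Pi_ly_l-h_l\|\le C\big(1+\sqrt{kg}/s\big)(\rho_l+\rho_{l-1}).
\]
Let $\Delta_l=\|\widehat h_l-P_lh_l\|_{X_l}$, so $\Delta_0=0$. Since $\widehat F_l(P_{l-1}h_{l-1})=P_l\Pi_ly_l$, inequality~\eqref{eq:layer} yields
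\[
\Delta_l\le\lambda\Delta_{l-1}+\sqrt2\,\|\Pi_ly_l-h_l\| .
\]
Unrolling this recursion and using $\sqrt{\cR}\le\Delta_L+\sqrt2\,\rho_L$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sector}]
The map $\Pi$ is the orthogonal projection onto $\cS$ for the form $\ip{u}{v}_\Omega=u^\top\Omega v$. Since $w\in\cS$ and $\Omega$ is diagonal and nonnegative,
\[
\ip zw_\Omega=\ip yw_\Omega\ge\|y\|_\Omega^2\ge\|z\|_\Omega^2 .
\]
Thus $\ip z{w-z}_\Omega\ge0$. Put $\alpha=\|z\|$ and $\beta=\|w-z\|$. Both $z$ and $w-z$ lie in $\cS$, so the quadrature property gives $\ip z{w-z}\ge-\epsilon\alpha\beta$. It follows that
\[
\|w\|^2\ge\alpha^2+\beta^2-2\epsilon\alpha\beta=(1-\epsilon^2)\alpha^2+(\beta-\epsilon\alpha)^2,
\]
which proves the first claim. The middle expression is also at least $2(1-\epsilon)\alpha\beta\ge\alpha\beta$, which proves the second.
\end{proof}

Theorem~\ref{thm:weights} follows by iterating a partial coloring step.

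\begin{lemma}
\label{lem:color}
Let $w_1,\dots,w_n\in\R^K$ satisfy $\sum_jw_jw_j^\top\preceq2I$. Let $t>0$, and let $q_1,\dots,q_g$ be positive semidefinite quadratic forms on $\R^n$ with $\tr q_a\le t$ for all $a$ and $\sum_a\tr q_a\le nt$. Let $\cH\subset\R^n$ be a subspace of codimension at most $n/10$. Then some $x\in\cH\cap[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$ and satisfies
\[
\Big\|\sum_jx_jw_jw_j^\top\Big\|\le C\sqrt{K/n},\qquad \max_aq_a(x)\le Ct .
\]
\end{lemma}

\begin{proof}
Scale the forms so that $t=1$. Set $M=5000$, $\theta=10(M+3)$ and $p=3+\lceil\log_2g\rceil$. Let
\[
A(x)=\sqrt{n/K}\,\sum_jx_j\diag\big(w_jw_j^\top,\,-w_jw_j^\top\big).
\]
For $u>\lambda_{\max}(A(x))=\|A(x)\|$ define three nonnegative penalties,
\[
\Phi_1=u+\frac{\tr\,(uI-A(x))^{-1}}{2K},\qquad
\Phi_2=\frac1n\sum_aq_a(x),\qquad
\Phi_3=\Big(1+\sum_a(q_a(x)-\theta)_+^p\Big)^{1/p}.
\]
They are twice continuously differentiable. Maximize
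\[
M\|x\|^2/n-\Phi_1-\Phi_2-\Phi_3
\]
over $x\in\cH\cap[-1,1]^n$ and $u>\|A(x)\|$. A maximizer $(x,u)$ exists because $\Phi_1$ has compact sublevel sets on this domain. The value at $(0,1)$ is $-3$, so $\Phi_1+\Phi_2+\Phi_3\le M+3$ at the maximizer. This gives $\|A(x)\|\le M+3$ and $q_a(x)\le\theta+M+3$, which are the two stated bounds. It also shows that at most $n/10$ indices $a$ have $q_a(x)>\theta$. Call these indices active.

Suppose more than $n/2$ coordinates have $|x_j|<1$. We will find a feasible line through $x$ on which the objective has positive second derivative, a contradiction.

Write $G=(uI-A(x))^{-1}=\diag(G_+,G_-)$. Stationarity in $u$ gives $\tr G^2=2K$, and hence $\tr G\le2K$. The Hessian of $\Phi_1$ in $x$ is the positive semidefinite form $H(y)=K^{-1}\|G^{1/2}A(y)G\|_F^2$. Its diagonal satisfies
\[
H_{jj}\le\frac n{K^2}\,\alpha_j\beta_j,\qquad
\alpha_j=\sum_\pm w_j^\top G_\pm^2w_j,\qquad
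\beta_j=\sum_\pm w_j^\top G_\pm w_j .
\]
Both $\sum_j\alpha_j$ and $\sum_j\beta_j$ are at most $4K$. By Cauchy--Schwarz, $\sum_j\sqrt{H_{jj}}\le4\sqrt n$. So all but at most $n/10$ indices have $H_{jj}\le1600/n$.

Let $\mathcal Y$ consist of the vectors in $\cH$ that are supported on indices with $|x_j|<1$ and $H_{jj}\le1600/n$, and that are orthogonal to $\nabla q_a(x)$ for every active $a$. Then $\dim\mathcal Y>n/2-3n/10=n/5$. Restricted to $\mathcal Y$, the Hessian of $\Phi_1$ has trace at most $1600$, and that of $\Phi_2$ has trace at most $2$.

For $\Phi_3$, inactive indices contribute nothing because $p\ge3$, and the gradient terms of active indices vanish on $\mathcal Y$. Its Hessian on $\mathcal Y$ is therefore $2\sum_a\pi_aq_a$, where $\pi_a=(q_a(x)-\theta)_+^{p-1}/\Phi_3^{p-1}$. H\"older's inequality gives $\sum_a\pi_a\le g^{1/p}\le2$, so this Hessian has trace at most $4$.

The Hessian of $M\|x\|^2/n$ has trace greater than $2M/5=2000>1606$ on $\mathcal Y$. Some direction in $\mathcal Y$ thus has positive second derivative, and small steps of either sign in that direction are feasible.
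\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
Let $v_j^\top$ be the rows of $V$, and let $r_a=y_a-Qy_a$. Since
\[
\Pi y_a-Qy_a=V(V^\top\Omega V)^{-1}V^\top\Omega r_a,
\]
it suffices to control $V^\top\Omega V$ and $\E\|V^\top\Omega r_a\|^2$. Discard the indices with $r_a=0$ almost surely, and scale the others so that $\E\|r_a\|^2=1$. For weights $\Omega=\diag(\omega)$, define the masses $\mu_a=\sum_j\omega_j\E r_{aj}^2$.

Start from $\omega=\one$, where $V^\top\Omega V=I$, $V^\top\Omega r_a=0$ and $\mu_a=1$. While the support has size $N>s$, put $n=\lceil N/2\rceil$ and perform the round below. At the start of each round we maintain
\begin{equation}
\label{eq:inv}
V^\top\Omega V\preceq2I,\qquad \sum_a\mu_a\le g,\qquad \mu_a\le1+80g/n .
\end{equation}

Let $J$ be the $n$ indices of the support with the smallest values of $\omega_j\|v_j\|^2$. These values sum to at most $2K$ over the support, so each one in $J$ is at most $2K/n$. On $\R^J$ define
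\[
w_j=\sqrt{\omega_j}\,v_j,\qquad q_a(x)=\E\Big\|\sum_{j\in J}x_j\omega_jr_{aj}v_j\Big\|^2 .
\]
Then $\tr q_a\le2K\mu_a/n$. By~\eqref{eq:inv}, both trace conditions of Lemma~\ref{lem:color} hold with $t=(2K/n)(1+80g/n)$.

Let $\cH$ consist of those $x$ for which the update $\omega_j\leftarrow\omega_j(1+x_j)$, $j\in J$, preserves $\sum_a\mu_a$ and every individual mass that exceeds $40g/n$. These are at most $1+n/40$ linear conditions. If $s\ge CK^2$, require also that $V^\top\Omega V$ be preserved, which adds at most $K^2\le n/40$ conditions. For large $C$ the codimension is at most $n/10$.

Take $x$ from Lemma~\ref{lem:color}. Replace it by $-x$ if necessary so that at least $n/4$ coordinates equal $-1$, and perform the update. The weights stay nonnegative, and the support shrinks to at most $7N/8$. Each mass is either unchanged or at most $80g/n$ afterwards. Since $n$ never increases, the last two conditions in~\eqref{eq:inv} persist.

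The round changes $V^\top\Omega V$ by at most $C\sqrt{K/n}$ in spectral norm. It changes $V^\top\Omega r_a$ by $\sqrt{q_a(x)}\le C(\sqrt{K/n}+\sqrt{Kg}/n)$ in root mean square. The values of $N$ decrease geometrically and exceed $s$, so over any initial sequence of rounds these changes add up to at most
\[
C\sqrt{K/s}\qquad\text{and}\qquad C\big(\sqrt{K/s}+\sqrt{Kg}/s\big).
\]
When $s/K$ is large enough, the first is at most $1/2$. This maintains the first condition in~\eqref{eq:inv} and gives $\|(V^\top\Omega V)^{-1}\|\le2$. The final weights have all the stated properties.
\end{proof}

\section{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Let $D$ be the least power of two with $D\ge128s/k$. Then $D\le256s/k\le k/8$. Put $B=\lfloor k/(8D)\rfloor$ and $K=2DB$, so that $DB\ge k/16$ and $4K\le k$.

We build both networks from \emph{units}. In case (a), a unit with preactivation $w$ is one neuron, with output $\psi(w)=w_+$. In case (b), it is the pair of neurons $(w_+,(-w)_+)$, and later layers read only their sum $\psi(w)=|w|$.

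\emph{Step 1: the linear maps.} For $(x,y)\in\R^D\times\R^D$, let $\bar y$ be the mean of the entries of $y$. Define $F(x,y)\in\R^{D^2+1}$ by
\[
F(x,y)_{ij}=\frac{x_i+y_j-\bar y}{\sqrt D}\quad(i,j\in[D]),\qquad F(x,y)_*=\sqrt D\,\bar y .
\]
Expanding the squares shows that $F$ is an isometry. We call the coordinates $\{ij:j\in[D]\}$ the $i$th \emph{star}. The vector $F(e_i,0)$ equals $1/\sqrt D$ on this star and vanishes elsewhere.

Let $O$ rotate $(\one,0)$ towards $(0,\one)$ through the angle with sine $3/5$ and cosine $4/5$, fixing the orthogonal complement of their plane. Let $H$ be the symmetric orthogonal Hadamard matrix, with entries $\pm1/\sqrt D$, and put $J(x,y)=(Hy,Hx)$.

Each of the matrices $M_1,\dots,M_L$ is block diagonal with $B$ equal blocks. Put $L'=6\lfloor L/6\rfloor\ge L/2$. In the first $L-L'$ layers the block is the identity. In the other $L'$ layers the blocks are
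\[
\text{(a)}\quad O,\,F,\ OF^\top,\,F,\ \dots,\ OF^\top,\,F;
\qquad\qquad
\text{(b)}\quad J,\,F,\,F^\top,\ \dots,\ J,\,F,\,F^\top .
\]
These form \emph{periods} of length two and three, respectively. A layer with block $F$ is \emph{wide}, and any other layer is \emph{narrow}. The product $M_l\cdots M_1$ is an isometry. Its range $\mathcal M_l$ is $\R^K$ in a narrow layer, and it is the direct sum of $B$ copies of the range of $F$ in a wide layer.

Partition the units of each layer into at most $K$ \emph{gates}. Each star of each block is one gate, and every other unit is a gate by itself. Let $E_l$ be the zero--one matrix with $K$ columns that assigns each unit to its gate.

\emph{Step 2: the network.} The input is $(p,t_0)\in\R^K\times\R^K$. Layer $l$ has units with preactivations $w_l$, together with $2K$ control neurons $(t_l)_+$ and $(-t_l)_+$. With $c_l=10^{L-l}$, set $t_1=t_0/4$ and $w_1=\varsigma M_1p+\eta E_1t_1$. For $l\ge2$, set
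\[
t_l=\tfrac14|t_{l-1}|-c_l\one,\qquad
w_l=\varsigma M_l\big(\psi(w_{l-1})-\eta E_{l-1}\psi(t_{l-1})\big)+\eta E_lt_l .
\]
These are affine functions of the neurons in layer $l-1$. The output is $\psi(w_L)$. We fix $\varsigma<1$ with $\varsigma^L\ge\exp(-L'/(20D))$, and then choose $\eta>0$ as follows.

At $\eta=0$, the linear part of the map from unit outputs and control neurons (or from the input) to $(w_l,t_l,-t_l)$ is block diagonal, with blocks of norm at most $\varsigma$ and $1/2$. For small $\eta$ it therefore has norm at most $1$. In case (a) this says that the network is normalized.

In case (b), split a vector of neurons as $z=(z^+,z^-,z^c)$ and define $\|z\|_{X_l}^2=\|z^++z^-\|^2+\|z^c\|^2$. The range of $W_l$ consists of vectors of the form $(w,-w,w^c)$. The left side of~\eqref{eq:cert} is then
\[
2\ip{z^+-z^-}{w}-\|z^+-z^-\|^2+2\ip{z^c}{w^c}-\|z^c\|^2\le\|w\|^2+\|w^c\|^2 .
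\]
By the norm bound just proved, this is at most the right side of~\eqref{eq:cert}. So the network is certified.

\emph{Step 3: the data.} Take any signs $\chi_1,\dots,\chi_L\in\{\pm1\}^K$. Define backwards
\[
t_L=\chi_L/2,\qquad t_{l-1}=4\chi_{l-1}\odot(t_l+c_l\one)\quad(l\ge2),\qquad t_0=4t_1 .
\]
By induction $\|t_l\|_\infty<c_l$ for $l\ge1$. Hence $t_l$ has nonzero entries with signs $\chi_l$, and these vectors satisfy the forward recursion. Call $(0,t_0)$ a \emph{base point}. At a base point $w_l=\eta E_lt_l$, so the sign of every gate in every layer is prescribed by $\chi$, and no preactivation is zero.

The data consist of all base points and some nearby points. Starting from each of the two base points whose signs are all positive or all negative, we add $(\delta e_i,0)$ for each $i\in[K]$, with $\delta$ so small that no sign changes.

At base points, the neurons of layer $l$ are a fixed linear function of its $2K$ control neurons. The nearby points add the space $\mathcal M_l$ in case (a), and $\mathcal M_l\times\mathcal M_l$ in case (b), with zero control part. Thus $\cV_l$ contains this space, and $\dim\cV_l\le4K\le k$. Also $\cV_0\subset\R^{2K}$ contains every $(p,0)$.

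\emph{Step 4: perturbations of a pruned network.} Fix an interpolative pruning. It has the original preactivations at each base point, so it is affine nearby. We follow an infinitesimal change in $p$.

Suppose the change in $\widehat h_{l-1}$ has zero control part and changes the unit outputs by $u$. Then the units of layer $l$ see the change $\varsigma M_lu$, and their neurons respond according to the gates. We use one fact about the pruning:
\begin{quote}
$(\star)$\quad If this response agrees on $\I_l$ with some $v\in\cV_l$, then $\widehat h_l$ changes by exactly $v$.
\end{quote}
In a narrow layer the response itself lies in $\cV_l$. There, by choosing the signs, we can delete any coordinates of $M_lu$ in case (a), or negate any of them in case (b). From now on we omit the common factor $\varsigma$ in each layer.

For a star $i$ in some block and a wide layer $l$, let $N_l$ be the set of $j$ such that some neuron of the unit $ij$ is retained. There are $DB\ge k/16$ stars. So for some star, the average of $|N_l|$ over the wide layers is at most $16s/k\le D/8$. Fix that star and work in its block.

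\emph{Step 5: case (a).} Suppose the change entering a period is $(e_i,0)$, or $F(e_i,0)$ if this is not the first period. The narrow layer receives
\[
O(e_i,0)=\Big(e_i-\frac{\one}{5D},\ \frac{3\cdot\one}{5D}\Big).
\]
Let $N=N_l$ for the wide layer that follows. Keep only coordinate $i$ of the first part and the coordinates in $N$ of the second. This leaves $\big((1-\frac1{5D})e_i,\frac3{5D}\one_N\big)$.

In the wide layer, give star $i$ a positive sign and all other gates a negative sign. The response is zero off the star. At each retained neuron of the star it equals $\mu_l/\sqrt D$, where
\[
\mu_l=1-\frac1{5D}+\frac3{5D}\Big(1-\frac{|N|}D\Big)=1+\frac{2-3|N|/D}{5D}.
\]
It therefore agrees on $\I_l$ with $\mu_lF(e_i,0)$. By $(\star)$, the period multiplies the perturbation by $\mu_l$.

The average of $\mu_l-1$ is at least $13/(40D)$, and $|\mu_l-1|\le2/(5D)$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ and $D\ge128$, the average of $\log\mu_l$ is at least $0.3/D$. There are $L'/2$ periods. Restoring $\varsigma^L$, the Jacobian at the chosen base point has norm at least
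\[
\exp\Big(\frac{0.15L'}{D}-\frac{L'}{20D}\Big)\ge\exp(cLk/s).
\]

\emph{Step 6: case (b).} We keep the perturbation in the form $(\alpha e_i,\beta He_i)$ with $\alpha,\beta\ge0$, starting from $\alpha=\beta=1$. The map $J$ swaps $\alpha$ and $\beta$. Call a period \emph{good} if its set $N=N_l$ has size at most $D/2$. In any other period take all signs positive, so that the period performs only the swap.

In a good period choose $\xi\in\{\pm1\}^D$ with mean zero and $\xi_j=1$ on $N$. Use the first narrow layer to produce $(\beta e_i,\alpha\xi/\sqrt D)$. The wide layer receives $w=F(\beta e_i,\alpha\xi/\sqrt D)$. Give star $i$ a negative sign and all other gates a positive sign. If $w'$ equals $w$ on the star and zero elsewhere, the paired neurons respond with $(w-w',-w')$.

On every unit with a retained neuron, $w'$ agrees with $\nu F(e_i,0)$, where $\nu=\beta+\alpha/\sqrt D$. By $(\star)$, the reconstructed change is $(w-\nu F(e_i,0),-\nu F(e_i,0))$. Its two halves sum to
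\[
F\big(-(\beta+2\alpha/\sqrt D)e_i,\ \alpha\xi/\sqrt D\big).
\]
The last layer of the period applies $F^\top$, and we use its signs to return to the standard form. A good period thus acts as $(\alpha,\beta)\mapsto(\beta+2\alpha/\sqrt D,\ \alpha)$.

No period decreases $\alpha+\beta$, and two consecutive good periods multiply it by at least $1+2/\sqrt D$. By Markov's inequality, at most a quarter of the $L'/3$ periods fail to be good. Split the periods into $L'/6$ consecutive pairs. At least $L'/12$ pairs consist of two good periods. The norm of the perturbation is at least $(\alpha+\beta)/\sqrt2$, with equality at the start. So the Jacobian has norm at least
\[
\varsigma^L(1+2/\sqrt D)^{L'/12}\ge\exp(cL\sqrt{k/s}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:true}]
Write the input as $(x,t)\in\R^2\times\R$. Let $n=4s+3$, and let $\theta_j$ be the unit vector at angle $2\pi j/n$. Let $a_1,a_2$ be the unit vectors at angles $0$ and $\pi/n$, with unit normals $\nu_1,\nu_2$. The reflections in these two axes permute the $\theta_j$, and their product is a rotation through $2\pi/n$. For $0<\delta\le1$ define
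\[
\phi_i(x)=\ip x{a_i}a_i+|\ip x{\nu_i}|\nu_i,\qquad \kappa=(1+\delta t)_+ .
\]
These are linear in a first layer with the nine neurons $(\pm\ip x{a_i})_+$, $(\pm\ip x{\nu_i})_+$ and $\kappa$. The second layer and the output are given by
\[
f=\sum_{j=1}^n\big(\kappa-\ip{\theta_j}{\phi_1(x)}\big)_+-\sum_{j=1}^n\big(\ip{\theta_j}{\phi_2(x)}-\kappa\big)_+ .
\]
By symmetry, both $\phi_i(x)$ can be replaced by $x$ in these sums. Hence $f=n\kappa$ and $\Lip(f)=n\delta$.

Take a finite subset of $\{\|x\|\le1/4,\ |t|\le1/2\}$ on which each layer has the same span as on this whole region. The second layer has rank at most $3$ there. We have $\cV_0=\R^3$, and by homogeneity in $x$ the space $\cV_1$ contains $h_1(\R^3)$. An interpolative pruning therefore has $\widehat h_1=h_1$ everywhere.

On the plane $t=0$, it follows that $\widehat f$ lies in the span $\mathcal F$ of at most $s$ second-layer neurons, and $\widehat f(0)=n$. There are finitely many such spaces, and they do not depend on $\delta$. We claim that none contains a nonzero constant. Then $\Lip$ is a norm on each of them, so $\Lip(\widehat f\,)$ has a positive lower bound independent of $\delta$. Taking $\delta$ small proves the theorem.

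For the claim, suppose $F_1\circ\phi_1+F_2\circ\phi_2$ is constant, where $F_i$ collects the retained neurons of the $i$th sum. Each summand is then invariant under both reflections, and so under rotation through $2\pi/n$. Each is continuous and piecewise affine, with creases in at most $2s+1$ lines. The rotations of a single crease would have at least $n/2>2s+1$ directions. So each summand is affine and, being rotation invariant, constant.

Thus $F_i$ is constant on the half-plane $\ip x{\nu_i}>0$. The lines $\ip{\theta_j}x=1$ are distinct, so any neuron whose line meets this half-plane has coefficient zero. Only a neuron with $\theta_j=-\nu_i$ can remain. On the half-plane it is nonconstant for $i=1$ and zero for $i=2$. Both constants are therefore zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:groups}]
First let $L=1$. Put $B=\lfloor k/3\rfloor$ and $N=\lfloor g/B\rfloor\ge3$. Let $\theta_1,\dots,\theta_N$ be equally spaced unit vectors in $\R^2$. Let $W$ be block diagonal with $B$ blocks, each having the rows $(1,-\theta_j^\top)/\sqrt N$. Then $\|W\|=1$. Take $f(x)=(Wx)_+$, $\cV_0=\R^{3B}$ and $\cV_1=\operatorname{range}W$.

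For each neuron $j$ of each block, take the example $x_j$ that equals $(1,\varrho\theta_j)$ in that block and zero elsewhere. Repeat examples if needed to obtain $g$ groups. For $\varrho$ slightly above $1$, only neuron $j$ has a negative preactivation at $x_j$. Hence $f(x_j)=Wx_j+\delta e_j$ with $\delta=(\varrho-1)/\sqrt N$, and the residuals of $x_j$ sum to at most $\delta$. If $j$ is retained and $\tau_j$ is its column in $T_1$, then $\widehat f(x_j)-f(x_j)=\delta(\tau_j-e_j)$.

Some block retains at most $s/B$ neurons. The indicator of that block lies in $\cV_1$, so their columns $\tau_j$ sum to a vector of norm $\sqrt N$. One of them has $\|\tau_j\|\ge B\sqrt N/s$. Since $B\ge k/5$ and $N\ge g/(2B)$, we have $B\sqrt N\ge\sqrt{kg}/4$, which gives the bound.

For $L>1$, prepend ReLU layers of width $3B$ with identity weights and large biases, so that they only translate the examples. Undo the translation in the last bias, and take $\cV_l=\R^{3B}$ in the added layers. An interpolative pruning leaves these layers unchanged.
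\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:width}]
If $s$ is a large enough multiple of the stated width, Theorem~\ref{thm:main} applies with $\Lambda\le2$ and $\sqrt{kg}/s\le1$. This gives the upper bounds.

Interpolating a subspace of dimension $k$ requires $s\ge k$. For $L\ge6$, Theorem~\ref{thm:robust} forces either $s>k^2/2048$ or else $s\ge ckL$ for normalized networks and $s\ge ckL^2$ for certified ones. For $g\ge k$, Theorem~\ref{thm:groups} forces $s\ge c\sqrt{kg}$. When $L<6$ or $g<k$, the corresponding bound already follows from $s\ge k$. The maximum of the two lower bounds is at least half their sum.
\end{proof}

\end{document}
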